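# A 1.607-Approximation Algorithm for Group Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *group facility location* problem, every client in an undirected graph requests one resource. We must open facilities and, for each resource, buy a forest that connects its clients to open facilities. Hayrapetyan, Swamy and Tardos introduced this problem and gave a 4-approximation algorithm. We give a deterministic polynomial-time 1.607-approximation algorithm. The problem contains metric uncapacitated facility location, and so inherits its hardness threshold of 1.463.

The algorithm has two phases. The first is greedy. It finds a solution of cost at most $F^*+2C^*$, where $F^*$ and $C^*$ are the facility and connection costs of any feasible integral solution. The second is a local search that adds facilities and Steiner components under a slowly changing potential. The ratio 1.607 also holds for weighted resources and, with unweighted resources, for facility costs that are nondecreasing and concave in the number of resources served.

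## 1 Introduction

We study a network design problem in which clients that ask for the same information share the cost of carrying it. Such sharing occurs in sensor networks and in publish-subscribe systems. One copy of a data stream on an edge serves all its subscribers downstream, while different streams are paid for separately. A server, once opened, can supply every stream.

The *group facility location* problem (GrpFL) of Hayrapetyan, Swamy & Tardos [10] models this situation. The input is an undirected graph $G=(V,E)$ with edge costs $c_e\ge 0$, facilities $\mathcal F\subseteq V$ with opening costs $f_i\ge0$, and a set $\mathcal R$ of resources. Resource $r$ is requested by a nonempty set $\mathcal D_r\subseteq V$ of clients. A solution opens a set $A\subseteq\mathcal F$ and chooses, for each $r$, a forest $E_r$ that connects every client of $\mathcal D_r$ to some facility of $A$. We minimize the sum of the *facility cost* $f(A)=\sum_{i\in A}f_i$ and the *connection cost* $\sum_r c(E_r)$.

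With one client per resource, this is metric uncapacitated facility location (UFL). Guha & Khuller [7] showed that UFL has no approximation ratio below 1.463 unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. Li [12] obtained the ratio 1.488, and a recent preprint [9] reaches the hardness threshold. With one resource and one free facility, GrpFL is the Steiner tree problem. Here Byrka, Grandoni, Rothvoß & Sanità [3] obtained $\ln4+\varepsilon$, which was recently lowered by a small constant [8].

For GrpFL itself, [10, Theorem 2.1] gives a primal-dual 4-approximation algorithm, and we know of no later improvement.

**Our Results** We give a deterministic 1.607-approximation algorithm for GrpFL. More generally, fix a rational $x\in(0,1)$ and $\varepsilon>0$. In polynomial time we find a solution of cost at most
$$\Bigl(1+\ln\frac1x+\varepsilon\Bigr)F^*+\Bigl(2x+2\ln\frac{2}{1+x}+\varepsilon\Bigr)C^*,$$
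where $F^*$ and $C^*$ are the facility and connection costs of any feasible solution. The choice $x=6/11$ gives the stated ratio. We compare with integral solutions, whereas [10] compares with a cut relaxation. That relaxation has integrality gap tending to 2 already for Steiner tree, so it cannot certify our ratio.

Section 2 gives a greedy algorithm of cost at most $F^*+2C^*$. It extends the UFL algorithm of Jain, Mahdian, Markakis, Saberi & Vazirani [11] by letting clusters of clients make offers to facilities. The algorithm loses a factor 2 by using spanning trees in place of Steiner trees, and it also loses a factor 2 on UFL. We show that the two losses do not compound. Suppose a tree $T$ of the optimum has its farthest client at distance $h$ from its facility. Its clients can be visited by a path of length $2c(T)-h$, and we bound the facility location loss on $T$ by the remaining $h$.

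The obstacle is that distances between clusters and facilities violate the triangle inequality, since a long cluster can be close to two distant facilities. We overcome it by charging each payment of a cluster to the client through which that payment is first used to open a facility. The proof then ends with an averaging argument in the style of [11].

Section 3 improves the greedy solution by local search. We use the witness trees of [3], the component exchanges of Traub & Zenklusen [16], and the decomposition of Borchers & Du [2]. The harmonic potential of Goemans et al. [6], which drives the search in [16], is replaced by a one-parameter family of potentials whose last member is the true cost. Moving the parameter gradually lets us bound the facility cost and the Steiner cost together. On UFL instances this is the cost scaling and greedy augmentation of [7, 4, 13]. As with other algorithms that enumerate Steiner components, the exponent of the running time is a large constant. Section 4 treats weighted resources and concave facility costs.

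Other models of facility location with several commodities assign costs differently. In Ravi & Sinha [15] and in the facility location problem of Barman & Chawla [1], facility costs depend on the commodities served, and clients do not share connections. In Poplawski & Rajaraman [14], each client buys its own tree to facilities for the commodities it needs.

## 2 The Problem with Spanning Forests

In this section we connect the clients of each resource by a minimum spanning tree, so the only decision is which facilities to open. We still compare with solutions that use arbitrary Steiner forests.

We assume that the input is rational and that $G$ is connected, since its components can be treated separately. Let $d$ be the shortest-path distance. For vertex sets, $d(X,Y)$ is the least distance between them, and is $\infty$ if one of them is empty. Let $n=\sum_r|\mathcal D_r|$.

Throughout the paper we fix an arbitrary feasible *reference solution*, with facility cost $F^*$ and connection cost $C^*$. A *reference tree* of resource $r$ is a component $T$ of its forest, possibly a single vertex, that contains a client of $\mathcal D_r$. Let $\mathcal D_T$ be the set of these clients, and choose an open facility in $T$ as its *root*. For each $r$, the sets $\mathcal D_T$ partition $\mathcal D_r$ and the trees have distinct roots. Also $\sum_Tc(T)\le C^*$.

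For nonempty $A\subseteq\mathcal F$, consider the complete graph on $\mathcal D_r\cup\{o\}$, where $o$ is a new node standing for the open facilities. Edge $jj'$ has length $d(j,j')$, and edge $jo$ has length $d(j,A)$. Let $M(A)$ be the sum over $r$ of the minimum spanning tree costs. Replacing edges by shortest paths gives a feasible solution of cost at most $f(A)+M(A)$.

We use a standard consequence of Kruskal's algorithm. In a connected multigraph with nonnegative weights, let $\nu(s)$ be the number of components formed by the edges of weight at most $s$. Then a minimum spanning tree has weight
$$\int_0^\infty(\nu(s)-1)\,ds.\tag{2.1}$$

**2.1 A Greedy Algorithm** For $s\ge0$, join two clients of $\mathcal D_r$ if their distance is at most $s$, and call the resulting components *$s$-clusters*. A *moat* is a triple $(r,s,Q)$, where $Q$ is an $s$-cluster of $\mathcal D_r$. Its *level* is $s$.

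The *width* of a set of moats is the integral over $s$ of the number of its moats of level $s$. Every set we consider is a finite union of sets $\{(r,s,Q):s\in I\}$ with $I$ an interval, so widths are well defined.

Facility $i$ *covers* $(r,s,Q)$ if $d(i,Q)\le s$. A set of facilities covers a moat if one of its members does. By (2.1), $M(A)$ is the width of the moats not covered by $A$.

**Offers.** The *offer* $\beta_i(t,A)$ is the width of the moats of level at most $t$ that are covered by $i$ and not by $A$. It does not increase when $A$ grows. For fixed $A$, it is a continuous, nondecreasing, piecewise linear function of $t$, with breakpoints among the distances $d(u,v)$.

**Opening facilities.** Start with $A=\emptyset$ and raise the time $t$ from 0. Whenever $\beta_i(t,A)=f_i$ for some $i\notin A$, add $i$ to $A$. Ties are handled one facility at a time, with offers recomputed after each opening. Stop when no further opening can occur.

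Since $\beta_i(t,\emptyset)\to\infty$, some facility opens. Each opening time is found by solving piecewise linear equations that depend only on the input and the current set $A$. Hence the algorithm runs in polynomial time.

For every $t\ge0$, let $A_t$ be the set of facilities opened at times at most $t$. Let $A$ now denote the final set. By construction,
$$\beta_i(t,A_t)\le f_i\qquad\text{for all }i\in\mathcal F,\ t\ge0.\tag{2.2}$$

**2.2 Analysis** Lemma 2.1 expresses our cost as the width of a set of moats. We then distribute the moats among the reference trees, in two classes. Lemma 2.2 bounds the first class by a traversal of each tree. Lemma 2.3 bounds the second using (2.2).

For a moat $m$, let $\tau(m)$ be the first time $t$ at which $A_t$ covers $m$, or $\infty$ if there is none. A moat $m$ of level $s$ is *charged* if $\tau(m)>s$.

LEMMA 2.1. *The charged moats have width $f(A)+M(A)$.*

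*Proof.* The moats with $\tau(m)=\infty$ have width $M(A)$. Group the other charged moats by the first opened facility that covers them. Suppose $i$ is added at time $t$ to the current set $A'$. Its group consists of the moats of level less than $t$ that are covered by $i$ and not by $A'$. These have width $\beta_i(t,A')=f_i$. ∎

**Distributing the moats.** Let $T$ be a reference tree with root $i$, and put $h_T=\max_{j\in\mathcal D_T}d(i,j)$. There is a walk from $i$ that traverses the path in $T$ to a farthest client once, and every other edge of $T$ twice. List $\mathcal D_T$ as $j_1,\dots,j_p$ in order of first visit, and put $j_0=i$. Then
$$\sum_{a=1}^p d(j_{a-1},j_a)\le 2c(T)-h_T.\tag{2.3}$$
We call the terms of this sum *steps*. Let $P_T(s)=\{j_1,\dots,j_a\}$, where $a\ge0$ is the largest index such that the first $a$ steps are all at most $s$. This set grows with $s$. When nonempty, it lies in a single $s$-cluster.

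Give each moat $m=(r,s,Q)$ a *representative* $j\in Q$. If $\tau(m)<\infty$, we require
$$d(j,A_{\tau(m)})\le s.\tag{2.4}$$
Otherwise any client of $Q$ is eligible. In both cases, take the first eligible client in a fixed order.

Let $T$ be the reference tree of resource $r$ that contains $j$. We call $m$ a *root moat* of $T$ if $j\in P_T(s)$, and a *branch moat* of $T$ otherwise. Every moat thus belongs to exactly one tree, although its cluster may meet many.

LEMMA 2.2. *The branch moats of $T$ have width at most $2c(T)-h_T$.*

*Proof.* Let $(r,s,Q)$ be a branch moat with representative $j_a$. Take the largest $b\le a$ with $d(j_{b-1},j_b)>s$. The steps from $j_b$ to $j_a$ are at most $s$, so $j_b\in Q$. Thus $s$ and $b$ determine the moat. The number of branch moats of level $s$ is therefore at most the number of steps greater than $s$. Integrate over $s$ and apply (2.3). ∎

To bound the root moats, define
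$$\alpha_T=\min\{t\ge0: d(P_T(t),A_t)\le t\}.$$
The minimum exists because $P_T(t)$ and $A_t$ are growing, right-continuous step functions of $t$ that are eventually nonempty.

CLAIM 2.1. *Let $T$ be a reference tree with root $i$.*

*(a) If $t<\alpha_T$, then $d(i,A_t)>t-h_T$. Also $d(i,A_{\alpha_T})\le\alpha_T+h_T$.*

*(b) $T$ has at most one root moat of each level, and $i$ covers it.*

*(c) If $m$ is a charged root moat of $T$ of level $s$, then $s<\alpha_T\le\tau(m)$. If moreover $\tau(m)<\infty$, then $d(i,A_{\tau(m)})\le s+h_T$.*

*Proof.* (a) Let $t<\alpha_T$. If $P_T(t)$ is empty, then $t<d(i,j_1)\le h_T$, so $t-h_T$ is negative. Otherwise $j_1\in P_T(t)$, so $d(j_1,A_t)>t$, and the triangle inequality applies. At time $\alpha_T$, some client of $\mathcal D_T$ is within distance $\alpha_T$ of an open facility. This gives the second bound.

(b) If $(r,s,Q)$ is a root moat, then $Q$ meets $P_T(s)$ and hence contains it. So $Q$ is the $s$-cluster of $j_1$, and $d(i,j_1)\le s$.

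(c) Write $m=(r,s,Q)$. If $s\ge\alpha_T$, then $Q\supseteq P_T(s)\supseteq P_T(\alpha_T)$, so $d(Q,A_s)\le\alpha_T\le s$. This contradicts the assumption that $m$ is charged.

Now suppose $\tau(m)<\infty$, and let $j$ be the representative. As $s<\tau(m)$, we have $j\in P_T(\tau(m))$, and (2.4) gives $\alpha_T\le\tau(m)$. The last bound follows from (2.4) and $d(i,j)\le h_T$. ∎

Let $W_T$ be the width of the charged root moats of $T$. By the claim, $W_T\le\alpha_T$.

LEMMA 2.3. *For every facility $i$, we have $\sum_TW_T\le f_i+\sum_Th_T$, where both sums range over the reference trees with root $i$.*

*Proof.* Let $\mathcal T$ consist of the trees with root $i$ and $\alpha_T>0$. The other trees with root $i$ have $W_T=0$, so we may ignore them and assume $\mathcal T\ne\emptyset$.

For $U\in\mathcal T$, let $B_U$ be the set of facilities opened strictly before time $\alpha_U$. Letting $t$ increase to $\alpha_U$ in (2.2) and in Claim 2.1(a) gives
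$$\beta_i(\alpha_U,B_U)\le f_i,\qquad d(i,B_U)\ge\alpha_U-h_U.\tag{2.5}$$
Let $\mu(T,U)$ be the width of the charged root moats of $T$ that are not counted in this offer. Since $i$ covers all root moats of $T$, an uncounted moat $m$ has level greater than $\alpha_U$ or has $\tau(m)<\alpha_U$. Different trees have different moats, so
$$\sum_{T\in\mathcal T}\bigl(W_T-\mu(T,U)\bigr)\le f_i.\tag{2.6}$$

Suppose $\alpha_T\ge\alpha_U$. By Claim 2.1(c), every charged root moat of $T$ has $\tau(m)\ge\alpha_U$. So the uncounted ones have levels in $(\alpha_U,\alpha_T)$, and
$$\mu(T,U)\le\alpha_T-\alpha_U.$$

Suppose instead $\alpha_T<\alpha_U$. An uncounted moat $m$ has level $s<\alpha_T$, so it must have $\tau(m)<\alpha_U$. Then $A_{\tau(m)}\subseteq B_U$, and (2.5) and Claim 2.1(c) give
$$\alpha_U-h_U\le d(i,B_U)\le s+h_T.$$
Thus $s\in[\alpha_U-h_U-h_T,\ \alpha_T)$. The left endpoint is at most the right one, because $A_{\alpha_T}\subseteq B_U$ and Claim 2.1(a) give $\alpha_U-h_U\le d(i,B_U)\le\alpha_T+h_T$. Hence
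$$\mu(T,U)\le h_T+h_U-(\alpha_U-\alpha_T).$$

The two cases show that $\mu(T,U)+\mu(U,T)\le h_T+h_U$ for all $T,U\in\mathcal T$. Therefore $\sum_{T,U}\mu(T,U)\le|\mathcal T|\sum_{T\in\mathcal T}h_T$. Averaging (2.6) over $U\in\mathcal T$ proves the lemma. ∎

THEOREM 2.1. *The greedy algorithm runs in polynomial time, and its output satisfies $f(A)+M(A)\le F^*+2C^*$.*

*Proof.* By Lemmas 2.1–2.3,
$$f(A)+M(A)\le\sum_T\bigl(2c(T)-h_T\bigr)+F^*+\sum_Th_T\le F^*+2C^*.\qquad∎$$

## 3 The Group Facility Location Problem

We now allow Steiner vertices. Following [3, 16], we represent the forest of a resource by a spanning tree on its *terminals* $Z_r=\mathcal D_r\cup\{o\}$, together with a route for each edge of that tree.

A *network* on $Z\subseteq Z_r$ consists of:

- a spanning tree on $Z$, whose edges are called *links*;
- a collection of *segments*, each a possibly trivial path in $G$;
- for each link $\ell=uv$, a *route* $R(\ell)$. This is a set of segments whose union connects $u$ to $v$ in $G$. An endpoint $o$ is read as some facility, which may depend on the link.

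Links and segments are distinct objects even when they coincide in $G$. The *load* $k_\sigma$ of a segment $\sigma$ is the number of routes that contain it. Segments of load 0 are discarded. For $y\in[0,1]$, the *potential* of a network $N$ is
$$\Phi_y(N)=\sum_\sigma c(\sigma)\bigl(1-(1-y)^{k_\sigma}\bigr).$$
This is the expected cost of the segments still in use if each link is kept independently with probability $y$.

A *state* consists of a set $A$ of open facilities and a network $N_r$ on each $Z_r$, in which $o$ is always read as a member of $A$. Its potential is
$$\Psi_y=f(A)+\sum_r\Phi_y(N_r).$$
Following the links from a client to $o$ shows that the segments of $N_r$ connect that client to $A$. So a state yields a feasible solution of cost at most $\Psi_1$.

For a fixed state, $\Psi_y$ is concave in $y$. For $0<y<1$, give each link the *weight*
$$w(\ell)=\sum_{\sigma\in R(\ell)}c(\sigma)\,y(1-y)^{k_\sigma-1}.$$
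Summing over the links of all resources gives
$$\sum_\ell w(\ell)=y\,\frac{\partial\Psi_y}{\partial y}.\tag{3.1}$$

**3.1 The Algorithm** The parameters are a rational $x\in(0,1)$ and an integer $q\ge1$, both constants. Put $\kappa=2^q+1$.

**Components.** A *component* $K$ consists of a resource $r$ and a set $Z(K)\subseteq Z_r$ with $2\le|Z(K)|\le\kappa$. If $o\in Z(K)$, it also specifies a facility $i$, and we say that $K$ is *rooted at $i$*. Otherwise $K$ is *free*. Let $c(K)$ be the least cost of a tree in $G$ connecting $Z(K)$, with $o$ read as $i$. There are polynomially many components, and such a tree can be found in polynomial time [5].

A tree with at least two terminals, one of them designated as the root, can be put in *binary form* without increasing its cost. Attach each terminal as a new leaf by a zero-cost edge, and prune branches without terminals. Then split vertices of degree above 3 by zero-cost edges, and suppress vertices of degree 2. The root now has one child, and the leaves are the other terminals. Every remaining node, called a *branch node*, has two children. Each edge stands for a path in $G$.

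**The network of a component.** We use the construction of [3]. Put an optimal tree for $K$ in binary form, with any terminal as root, and take its edges as segments. Let each branch node *select* one of its two child edges. Let $\lambda(v)$ be the leaf reached from $v$ along selected edges, with $\lambda(v)=v$ for a leaf.

For each branch node with children $v',v''$, create the link $\lambda(v')\lambda(v'')$. Also link the root to $\lambda(v)$, where $v$ is its child. Route every link along its path in the binary form. By induction, the links created within a subtree form a spanning tree on its leaves, so we obtain a network on $Z(K)$. There are at most $2^\kappa$ ways to make the selections. Let $N_y(K)$ be a resulting network of least potential $\Phi_y$.

**Moves.** To *insert* a component $K$ of resource $r$, add the links and segments of $N_y(K)$ to $N_r$. Complete the new links to a spanning tree on $Z_r$ with a minimum-weight set of old links, using the weights from before the insertion. Delete the other old links, and let $\operatorname{drop}(K)$ be their total weight. Put
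$$\operatorname{gain}(K)=\operatorname{drop}(K)-\Phi_y(N_y(K)).$$
There are two kinds of moves.

- Insert a free component $K$. The gain of the move is $\operatorname{gain}(K)$.
- Choose a facility $i$, and add it to $A$ if it is not yet open. For each resource, insert a component of largest gain among those rooted at $i$, provided this gain is positive. The gain of the move is the sum of the gains of the inserted components, minus $f_i$.

**The initial state.** Run the greedy algorithm with opening costs $f_i/x$, and let $A^\circ$ be its output. Open $A^\circ$. Take as links the edges of the spanning trees that define $M(A^\circ)$, and give each link its own shortest-path segment. This state has potential
$$\Lambda:=\Psi_x=f(A^\circ)+xM(A^\circ).$$
If $\Lambda=0$, it has cost 0 and we return it.

**The rounds.** Let $\eta=(1-x)/q$, $y_a=x+a\eta$ and $\theta=\Lambda/(qn)$. For $a=0,\dots,q-1$, set $y=y_a$ and make moves of gain greater than $\theta$ until none is left. Return the solution given by the final state.

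**3.2 Analysis** Theorem 2.1, applied to the scaled costs and multiplied by $x$, gives
$$\Lambda\le F^*+2xC^*.\tag{3.2}$$
It remains to bound the growth of the potential as $y$ goes from $x$ to 1. Lemma 3.1 shows that moves lower the potential. Lemmas 3.2–3.4 turn the reference solution into a family of test moves. Lemma 3.5 uses them to bound the derivative (3.1) at the end of each round.

LEMMA 3.1. *A move decreases $\Psi_y$ by at least its gain.*

*Proof.* Suppose an insertion lowers the load of an old segment $\sigma$ from $k$ to $k-a$. Its term in the potential decreases by
$$c(\sigma)\sum_{b=k-a}^{k-1}y(1-y)^b\ \ge\ a\,c(\sigma)\,y(1-y)^{k-1}.$$
So the potential of the old segments decreases by at least $\operatorname{drop}(K)$. The new segments add $\Phi_y(N_y(K))$. Insertions for different resources do not interact, and opening $i$ adds at most $f_i$. ∎

LEMMA 3.2. *For every component $K$ and $0<y<1$, we have $\Phi_y(N_y(K))\le\frac{2y}{1+y}\,c(K)$.*

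*Proof.* As in [3], make the selections independently and uniformly at random. The edge at the root has load 1. Every route that enters a branch node $v$ from above continues along its selected edge, and the link created at $v$ uses both child edges. So the selected edge has load one more than the edge above $v$, and the other child edge has load 1.

For $a\ge1$, it follows that $k_\sigma>a$ only if $\sigma$ and the $a-1$ edges directly above it are all selected. Thus $\Pr[k_\sigma>a]\le2^{-a}$ for all $a\ge0$, and
$$\mathrm E\bigl[1-(1-y)^{k_\sigma}\bigr]=\sum_{a\ge0}y(1-y)^a\Pr[k_\sigma>a]\le y\sum_{a\ge0}\Bigl(\frac{1-y}2\Bigr)^a=\frac{2y}{1+y}.$$
Multiply by $c(\sigma)$ and sum. The best selections are no worse than the average. ∎

**Decomposing the reference solution.** The next lemma is a version of the decomposition in [2]. We include the proof because we need property (ii), which lets a single move test all the components at a facility.

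LEMMA 3.3. *There is a family $\mathcal K$ of at most $n$ components, with $\sum_{K\in\mathcal K}c(K)\le(1+2/q)C^*$, such that:*

*(i) for each $r$, the sets $Z(K)$ of the components of resource $r$ form a connected hypergraph on $Z_r$;*

*(ii) every rooted component is rooted at a facility of the reference solution, and each resource has at most one component rooted at each facility.*

*Proof.* Put a reference tree $T$ in binary form, with its facility as root and $\mathcal D_T$ as leaves. Order the children of each branch node. For a branch node $v$, let $\pi(v)$ be the path that goes to the right child of $v$ and then follows left children to a leaf $z(v)$. These paths are edge-disjoint. Hence, for some residue modulo $q$, the branch nodes whose depth has that residue satisfy $\sum_vc(\pi(v))\le c(T)/q$. Call them *cut nodes*.

Split the tree at the cut nodes into edge-disjoint pieces, keeping the two child edges of a cut node in the same piece. There are $|\mathcal D_T|-1$ branch nodes, so there are at most $|\mathcal D_T|$ pieces. Each piece has depth at most $q$. It has one top node, which is the root or a cut node, and at most $2^q$ bottom nodes, which are leaves or cut nodes.

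Each piece gives a component. Its terminals are the clients that are leaves of the piece, and $z(v)$ for every cut node $v$ of the piece. The piece containing the root also gets the terminal $o$, and is rooted at the facility of $T$. Each component has at most $\kappa$ terminals. It has at least two: the top piece has $o$ and a client, and any other piece has a terminal below each child of its top node.

A piece, together with the paths $\pi(v)$ of its cut nodes, connects its terminals. Each cut node lies in two pieces, so the components of $T$ cost at most $(1+2/q)c(T)$ in total. The two pieces at a cut node $v$ share the terminal $z(v)$. Hence the components of $T$ form a connected hypergraph on $\mathcal D_T\cup\{o\}$.

Let $\mathcal K$ consist of the components of all reference trees. The bounds and property (i) follow by taking unions. Property (ii) holds because each tree gives one rooted component, and the trees of a resource have distinct roots. ∎

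We next use the exchange inequality that underlies relative greedy and local search algorithms for Steiner tree [17, 16].

LEMMA 3.4. *In every state, $\sum_{K\in\mathcal K}\operatorname{drop}(K)\ge\sum_\ell w(\ell)$.*

*Proof.* Fix a resource $r$. Its links of weight at most $s$ partition $Z_r$ into $\nu(s)$ connected parts. By (2.1), its links have total weight $\int_0^\infty(\nu(s)-1)\,ds$.

For a component $K$ of resource $r$, let $\nu_K(s)$ be the number of parts that meet $Z(K)$. The old links kept when $K$ is inserted form a minimum spanning tree of the graph obtained from the old links by contracting $Z(K)$. By (2.1), they have weight $\int_0^\infty(\nu(s)-\nu_K(s))\,ds$. Hence
$$\operatorname{drop}(K)=\int_0^\infty(\nu_K(s)-1)\,ds.$$

Now fix $s$. For each component $K\in\mathcal K$ of resource $r$ in turn, merge the parts that meet $Z(K)$. This lowers the number of parts by at most $\nu_K(s)-1$. By Lemma 3.3(i), one part remains at the end. Thus $\sum_K(\nu_K(s)-1)\ge\nu(s)-1$. Integrate over $s$ and sum over $r$. ∎

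**Bounding the growth of the potential.** Define
$$g(y)=\frac{F^*+\Lambda/q}{y}+\frac{2(1+2/q)\,C^*}{1+y}.$$

LEMMA 3.5. *At the end of the round with parameter $y$, the state satisfies $\partial\Psi_y/\partial y\le g(y)$.*

*Proof.* No move has gain greater than $\theta$. So each free component of $\mathcal K$ has gain at most $\theta$. By Lemma 3.3(ii), the components of $\mathcal K$ rooted at a facility $i$ belong to distinct resources. Considering the move at $i$ shows that their gains sum to at most $f_i+\theta$.

Add these inequalities over the free components of $\mathcal K$ and over the facilities at which some component of $\mathcal K$ is rooted. There are at most $n$ inequalities, so
$$\sum_{K\in\mathcal K}\operatorname{gain}(K)\le F^*+n\theta=F^*+\Lambda/q.$$
Lemmas 3.2–3.4 now give
$$\sum_\ell w(\ell)\le\sum_{K\in\mathcal K}\bigl(\operatorname{gain}(K)+\Phi_y(N_y(K))\bigr)\le F^*+\frac\Lambda q+\frac{2y}{1+y}\Bigl(1+\frac2q\Bigr)C^*.$$
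Divide by $y$ and use (3.1). ∎

THEOREM 3.1. *Fix a rational $x\in(0,1)$ and $\varepsilon>0$. There is a deterministic polynomial-time algorithm for GrpFL whose output has cost at most*
$$\Bigl(1+\ln\frac1x+\varepsilon\Bigr)F^*+\Bigl(2x+2\ln\frac2{1+x}+\varepsilon\Bigr)C^*$$
*for every feasible solution with facility cost $F^*$ and connection cost $C^*$. In particular, GrpFL has a deterministic 1.607-approximation algorithm.*

*Proof.* Run the algorithm with $q=\lceil14/(\varepsilon x)\rceil$. The potential starts at $\Lambda$, and moves only lower it. By concavity and Lemma 3.5, changing the parameter from $y_a$ to $y_{a+1}$ after round $a$ raises it by at most $\eta\,g(y_a)$. Since $y_q=1$ and $g$ is nonincreasing, the output costs at most
$$\Lambda+\eta\sum_{a=0}^{q-1}g(y_a)\ \le\ \Lambda+\int_x^1g(y)\,dy+\eta\,g(x).$$
Put $S=F^*+C^*$. By (3.2), $\Lambda\le2S$. Hence
$$\int_x^1g(y)\,dy\le F^*\ln\frac1x+2C^*\ln\frac2{1+x}+\frac{5S}{qx},\qquad \eta\,g(x)\le\frac{9S}{qx}.$$
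The two error terms sum to at most $\varepsilon S$. Adding (3.2) gives the stated bound.

For the running time, note that for a fixed state $\Psi_y/y$ is nonincreasing in $y$, because $\Psi_y$ is concave and $\Psi_0\ge0$. So the potential never exceeds $\Lambda/x$. Each move lowers it by more than $\Lambda/(qn)$, and therefore each round makes at most $qn/x$ moves. A best move is found by computing one minimum spanning tree per component. All loads are less than $\kappa$, and $y$ takes finitely many fixed rational values, so all numbers have polynomial size.

Finally, take $x=6/11$. Then
$$1+\ln\frac{11}6<1.6062,\qquad\frac{12}{11}+2\ln\frac{22}{17}<1.6066.$$
With $\varepsilon=0.0004$ and an optimal reference solution, the ratio is at most 1.607. ∎

## 4 Other Problems

Both variants below were given 4-approximation algorithms in [10].

**Weighted resources.** Suppose resource $r$ has a weight $\omega_r>0$ and pays $\omega_r\,c(E_r)$ for its forest. In Section 2, multiply the contribution of resource $r$ to $M(A)$ and to all offers by $\omega_r$. Lemmas 2.1 and 2.2 carry over with these weights, and Claim 2.1 is unchanged.

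In Lemma 2.3, keep $W_T$ and $\mu(T,U)$ unweighted, and let $\omega_T$ be the weight of the resource of $T$. Inequality (2.6) becomes
$$\sum_T\omega_T\bigl(W_T-\mu(T,U)\bigr)\le f_i.$$
Average it over $U$ with weights $\omega_U$. The bound $\mu(T,U)+\mu(U,T)\le h_T+h_U$ gives
$$\sum_{T,U}\omega_T\omega_U\,\mu(T,U)\le\Bigl(\sum_U\omega_U\Bigr)\sum_T\omega_Th_T.$$
Hence $\sum_T\omega_TW_T\le f_i+\sum_T\omega_Th_T$, and Theorem 2.1 follows as before. In Section 3, multiply the costs of all segments and components of resource $r$ by $\omega_r$. The proofs are unchanged.

**Concave facility costs.** Now let the resources be unweighted, and let facility $i$ cost $f_i(k)$ when it serves $k$ resources. Here $f_i$ is nondecreasing and concave, with $f_i(0)=0$. We spell out the reduction sketched in [10].

For $1\le a\le|\mathcal R|$, put $\gamma_{ia}=f_i(a)-f_i(a-1)$ and $\varphi_{ia}=f_i(a)-a\gamma_{ia}$. Both are nonnegative. By concavity, $f_i(k)\le\varphi_{ia}+k\gamma_{ia}$, with equality at $k=a$. Replace facility $i$ by $|\mathcal R|$ copies. Copy $a$ is a new vertex with opening cost $\varphi_{ia}$, attached to vertex $i$ by an edge of cost $\gamma_{ia}$.

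A solution that serves $k\ge1$ resources at $i$ can use copy $k$ at the same cost. Conversely, take a solution of the new instance. Assign each resource that uses a copy of $i$ to one copy it uses, and let $k_a$ resources be assigned to copy $a$. The copies of $i$ and their edges cost at least $\sum_af_i(k_a)\ge f_i(\sum_ak_a)$. So serving these resources at $i$ does not increase the cost, and the reduction preserves approximation ratios.

THEOREM 4.1. *There is a deterministic 1.607-approximation algorithm for GrpFL with weighted resources. There is also one for GrpFL with unweighted resources and facility costs that are nondecreasing and concave in the number of resources served, with $f_i(0)=0$.*

Whether GrpFL can be approximated as well as UFL remains open.
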